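# Efficient Selection on Networks under Heterogeneous Risk Attitudes: An Exact Criterion and a Three-Quarters Threshold for Intervention

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study best response with mutations (BRM) in two-action coordination games on undirected networks, with finitely many entropic risk attitudes. Let $\tau_j$ be the threshold at which type $j$ prefers the payoff-dominant action, and let $p_j$ be its share of the total degree. We characterize, up to closure, the compositions for which some network makes the payoff-dominant equilibrium uniquely stochastically stable. Some threshold must be below $1/2$, and the remaining condition is $\sum_j p_j(2\tau_j-1)_+\le 1/2$. Hence, for a planner who chooses the network and lowers some thresholds from $\tau_L>1/2$ to $\tau_H<1/2$, the infimum degree-weighted intervention share is $(4\tau_L-3)_+/(4\tau_L-2)$. When $\tau_L<3/4$, a *bounded number* of modified agents reverses the selected equilibrium on suitable, arbitrarily large simple graphs of bounded degree. For $N$ agents and a suitable mutation probability of order $(\log N)^{-2}$, this takes polylogarithmically many revisions per agent. If bounded integer weights are allowed, the least number of modified agents is one for $\tau_L<2/3$ and two for $2/3\le\tau_L<3/4$. For $\tau_L\ge3/4$, a positive fraction is necessary. The networks are specially constructed and have unequal degrees.

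## I. Introduction

When agents in a coordination game best respond and occasionally make mistakes, the long run favors the risk-dominant equilibrium, even if everyone prefers the other one [3], [4]. Local interaction can accelerate this selection [5], but it cannot reverse it: in a homogeneous population, the risk-dominant equilibrium is stochastically stable on every network [6], [7].

Mohammadi, Fong, and Zhang [1] study a different instrument, the agents' attitudes toward risk. Under uniform matching, a planner can select the efficient equilibrium by making some agents more risk-seeking. However, if the other agents have threshold $\tau_L>1/2$, a large population requires an intervention share of at least $2\tau_L-1$, however intense the intervention. A designer of autonomous agents often also decides who interacts with whom. This raises our main question: *which mixtures of risk attitudes can be arranged on a network so that learning selects the efficient equilibrium, and how few risk-seeking agents does it take?*

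Earlier work suggests that a network cannot remove the need for a positive share. Morris [8] proved that an action with threshold above $1/2$ cannot spread by best responses from a finite set to an entire infinite graph of bounded degree. The potential that governs log-linear learning [9] gives the same barrier, as we recall in Section V-A. The literature on control sets and threshold interventions [11], [12] concerns best responses without mistakes. The influence of adversarial or heterogeneous players has been studied under log-linear learning [13], [14]. Pęski [10] treats static equilibria on networks with random thresholds.

We show that under BRM the barrier lies at $3/4$ instead. Our main result, Theorem IV.3, covers any finite number of risk attitudes. Provided that some threshold is below $1/2$, and up to an arbitrarily small change in composition, efficient selection is possible on some network exactly when the degree-weighted average of $(2\tau-1)_+$ is at most $1/2$. The quantity being averaged is the critical share of [1]. The criterion gives the optimal intervention share over all networks (Corollary V.1).

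For $1/2<\tau_L<3/4$ and $\tau_H<1/2$, we construct simple graphs of bounded degree on which a bounded number of agents determines the long-run behavior of everyone else. We also bound the time that the intervention needs (Theorem V.2). When bounded weights are allowed, we find the exact number of agents required (Theorem V.3).

Our impossibility argument combines the asymmetry idea of Pęski [6] and Newton [7] with the edge count behind Morris's bound. Evolution through a sequence of cheap steps is due to Ellison [15], and the sensitivity of BRM to mistakes by central agents appears in the star example of Jackson and Watts [16]. The new ingredient is a network in which such steps run in one direction and reproduce the conditions for further steps, with an efficiency that matches the impossibility bound.

## II. Preliminaries

### A. Coordination games on a network

An agent receives $a,b,c,d$ when she and her opponent play $(A,A),(A,B),(B,A),(B,B)$, respectively.

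**Assumption II.1 (Payoffs).** We have $a>c$, $d>b$, $a>d$, and $d-b>a-c$. Thus, $A$ is payoff dominant and $B$ is risk dominant.

A *network* is a set $V$ of $N$ agents with symmetric nonnegative integer weights $w_{ij}$, where $w_{ii}=0$. Write
$$w(i,Z)=\sum_{j\in Z}w_{ij},\qquad \deg(i)=w(i,V)>0,\qquad \operatorname{vol}(Z)=\sum_{i\in Z}\deg(i).$$
The network is a *simple graph* if all weights are $0$ or $1$. Agent $i$ meets $j$ with probability $w_{ij}/\deg(i)$. We may therefore construct networks with rational weights and rescale them afterward.

A *state* is the set $Z$ of agents playing $A$. The coordinated states are $C_A=V$ and $C_B=\varnothing$.

### B. Payoff evaluation and entropic risk attitudes

Agent $i$ evaluates the random payoff $\Pi$ of a match by $\beta_i^{-1}\log\mathbb E[e^{\beta_i\Pi}]$, or by $\mathbb E[\Pi]$ if $\beta_i=0$. By [2, Lemmas 1 and 2], she strictly prefers $A$ exactly when the probability of meeting $A$ exceeds $\tau_i=\tau(\beta_i)$, where
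$$\tau(\beta)=\frac{e^{\beta d}-e^{\beta b}}{e^{\beta a}-e^{\beta c}+e^{\beta d}-e^{\beta b}}.$$
Extended continuously at zero, $\tau(\cdot)$ is a decreasing bijection from $\mathbb R$ onto $(0,1)$, and $\tau(0)>1/2$.

Her *best response* at state $Z$ is $A$ if $w(i,Z)>\tau_i\deg(i)$, and $B$ otherwise. The tie-breaking convention is immaterial under a no-ties assumption such as that of [1]. Our results depend on risk attitudes only through the thresholds.

### C. Types and interaction shares

Suppose there are $J$ types, with thresholds $\tau_1,\dots,\tau_J$. A subscript on $\tau$ refers to a type or to an agent according to context.

**Definition II.2 (Interaction shares).** The *interaction share* $p_j$ is the volume of the agents of type $j$ divided by $\operatorname{vol}(V)$. We write
$$\Lambda(p)=\sum_{j=1}^J p_j(2\tau_j-1)_+ .$$

On a regular network, these are the population shares of [1]. On general networks, we weight by degree, as in [10]. A head count alone would be uninformative when degrees are unbounded, since a small clique can have arbitrarily many pendant followers.

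### D. Motivating example: A mistake that is not undone

In the game $(a,b,c,d)=(4,0,3,2)$ of [1], risk-neutral agents have threshold $2/3$. Arrange such agents in successive layers. Each places weight $0.4$ on the preceding layer, $0.3$ on the following layer, and $0.3$ on a common *hub*. End the sequence with a layer linked only to its predecessor.

Suppose the agents preceding the first layer play $A$. If the hub plays $A$ by mistake, the first layer sees a fraction $0.7$ playing $A$ and switches. The other layers follow in turn. When the hub returns to $B$, each layer still sees at least $0.7$, so the change persists.

Layer volumes shrink by the factor $3/4$. The total weight that these agents offer to the hub is therefore close to $\frac34+\frac9{16}+\cdots=3$ times the weight entering the first layer. The hub can then belong to the first layer of a further structure of the same kind.

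With $\alpha<1/3$ in place of $0.3$, the gain is $\alpha/(1-3\alpha)$. It exceeds one exactly when $\alpha>1/4$, while the switches require $\tau<1-\alpha$. This is the origin of the constant $3/4$.

## III. Learning Dynamics on Networks

### A. Risk-sensitive BRM learning dynamics

Each agent revises at the times of an independent rate-one Poisson process. She plays her best response with probability $1-\varepsilon$ and the other action with probability $\varepsilon\in(0,1/2)$. Equivalently, each revision independently carries one of three *marks*:

- *forced $A$*, with probability $\varepsilon$;
- *forced $B$*, with probability $\varepsilon$;
- *best response*, with probability $1-2\varepsilon$.

The unique stationary distribution $\pi^\varepsilon$ is also that of the discrete-time chain in which a uniformly chosen agent revises. A state is a *stochastically stable equilibrium* (SSE) if its stationary probability has a positive limit as $\varepsilon\to0$. It is the *unique* SSE if that limit is one.

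Without mistakes, the function $\sum_{\{i,j\}\subseteq Z}w_{ij}-\sum_{i\in Z}\tau_i\deg(i)$ strictly increases at each switch to $A$ and weakly increases at each switch to $B$. Hence, the recurrent classes are absorbing states. Let $r(Z,Z')$ be the least number of mistakes on a path from $Z$ to $Z'$. By [4, Theorem 4], the SSEs are the roots of the spanning trees on the absorbing states, directed toward the root, that minimize the sum of $r$ over their edges.

### B. An obstruction to efficient selection

**Proposition III.1 (Elimination order).** Every network contains an ordered set $R$ of agents with the following properties.

1. Each agent outside $R$ plays $B$ with stationary probability at least $1/2$, for every $\varepsilon$.
2. For $i\in R$, the weight $\operatorname{back}(i)$ from $i$ to her predecessors in $R$ exceeds $(2\tau_i-1)\deg(i)$.
3. The agents with $\tau_i<1/2$ belong to $R$ and come first.

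Moreover, $\sum_{i\in R}\operatorname{back}(i)\le\operatorname{vol}(R)/2$, with equality if $R=V$.

*Proof.* Start with $T=V$. Repeatedly remove an agent with $w(i,T)<2(1-\tau_i)\deg(i)$, beginning with those who have $\tau_i<1/2$. Let $R$ list the removed agents. Properties 2 and 3 follow, and the sum of the backward weights counts each edge inside $R$ once.

When the procedure stops, every $i\in T$ satisfies
$$w(i,T)\ge2(1-\tau_i)\deg(i).\tag{III.1}$$
Run two copies of BRM from $C_B$ with the same clocks and marks, except that forced $A$ and forced $B$ are exchanged in the second copy. We claim that every agent of $T$ always plays $B$ in at least one copy.

A forced mark preserves this property. At a best-response mark of $i\in T$, the weights of her neighbors playing $B$ in the two copies sum to at least $w(i,T)$. By (III.1), one of them is at least $(1-\tau_i)\deg(i)$, so she chooses $B$ in that copy. Both copies converge in distribution to $\pi^\varepsilon$, which proves property 1. ∎

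### C. Ratchets and the time to selection

The next definition isolates the mechanism of Section II-D.

**Definition III.2 (Ratchet).** Let $\gamma>0$. A *$\gamma$-ratchet* is a sequence of disjoint nonempty ordered sets $X_1,\dots,X_L\subseteq V$, called *cells*, with the following properties. Put $U_k=X_1\cup\dots\cup X_k$ and $U_0=\varnothing$. Each cell has a set $H_k\subseteq V\setminus U_k$ containing at most one agent, its *hub*. For every $i\in X_k$:

- **(R1)** the weight from $i$ to $U_{k-1}$, $H_k$, and her predecessors in $X_k$ together exceeds $\tau_i\deg(i)$;
- **(R2)** $w(i,U_k)\ge(\tau_i+\gamma)\deg(i)$;
- **(R3)** $w_{ij}\le\gamma\deg(i)/12$ for all $j\in U_k$.

Thus, one mistake can convert the next cell, and a converted cell does not depend on its hub or on any single neighbor.

To obtain simple graphs, we use the standard point–line incidence graphs over a finite field. Let $G$ have maximum degree at most $\Delta$. Fix a prime $q\ge8\Delta/\gamma^2$ and put $t=q^2$. The *lift* $\widetilde G$ replaces each agent $i$ by a block $\{i\}\times\mathbb F_q^2$ of $t$ agents of the same type. It joins $(i,\xi,\eta)$ to $(j,\xi',\eta')$ when
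$$\eta+\eta'-\xi\xi'\in\{0,\dots,w_{ij}-1\}.$$
This is a simple graph. Each agent in block $i$ has exactly $qw_{ij}$ neighbors in block $j$, so interaction shares are preserved. We write $\widetilde X$ for the union of the blocks of $X$.

For $z\in\mathbb F_q$, let $M_z$ be the symmetric indicator matrix of the equation $\eta+\eta'-\xi\xi'=z$. Counting common neighbors gives
$$M_z^2=qI+\mathbf J-I_q\otimes\mathbf J_q,$$
where $\mathbf J$ and $\mathbf J_q$ are all-ones matrices. Therefore,
$$\|M_zf\|_2\le\sqrt q\,\|f\|_2\quad\text{whenever }f\perp\mathbf 1.\tag{III.2}$$
In particular, two adjacent blocks induce a connected graph, so the lift of a connected network is connected.

**Lemma III.3 (Small deviations contract).** Fix a $\gamma$-ratchet in $G$ and a set $Y\subseteq\widetilde U_k$ with $|Y|\le6t$. At most $|Y|/2$ agents of $\widetilde U_k$ fail to strictly prefer $A$ at the state $\widetilde U_k\setminus Y$.

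*Proof.* Let $Y_j$ be the part of $Y$ in block $j$, and put $y_j=|Y_j|/t$. For an agent $u$ in block $i$ and a neighboring block $j$, let $f_{ij}(u)$ be the fraction of her neighbors in block $j$ who lie in $Y$. Summing (III.2) over $z=0,\dots,w_{ij}-1$ gives
$$\sum_u\bigl(f_{ij}(u)-y_j\bigr)^2\le |Y_j|/q.$$
Suppose $i\in X_{k'}$, where $k'\le k$, and $u$ does not strictly prefer $A$. By (R2) and (R3), respectively,
$$\sum_{j\in U_{k'}}\frac{w_{ij}}{\deg(i)}f_{ij}(u)\ge\gamma,\qquad \sum_{j\in U_{k'}}\frac{w_{ij}}{\deg(i)}y_j\le\frac\gamma2.$$
Hence, $f_{ij}(u)-y_j\ge\gamma/2$ for some neighbor $j$ of $i$. For each pair $(i,j)$, this holds for at most $4|Y_j|/(q\gamma^2)$ agents. Each $j$ has at most $\Delta$ neighbors, so the total is at most $4\Delta|Y|/(q\gamma^2)\le|Y|/2$. ∎

**Proposition III.4 (Selection by ratchets).** Let $W=U_L$ be the union of a $\gamma$-ratchet whose cells have at most $M$ agents. There is a constant $C$, depending only on $q$ and $M$, with the following property. If $\varepsilon\le|W|^{-2}$ and $T\ge\varepsilon^{-t-1}$, then from any initial state of $\widetilde G$, the expected fraction of $[0,T]$ during which some agent of $\widetilde W$ plays $B$ is at most $C\sqrt\varepsilon$.

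In particular, if $\gamma$-ratchets cover $V$, then $C_A$ is the unique SSE on $\widetilde G$.

*Proof.* By the Markov property, it suffices to treat $T=\varepsilon^{-t-1}$, at the cost of a factor two. Condition (R2) implies $|W|\ge2$, so $\varepsilon\le1/4$. Forced $B$ marks occur in $\widetilde W$ at rate $\lambda=\varepsilon t|W|\le t\sqrt\varepsilon$. Put $m=3t$. The constant $C$ may change from line to line.

The *level* is the largest $k$ such that all of $\widetilde U_k$ has simultaneously played $A$ at some time so far. At level $k$, let $Y$ be the set of agents in $\widetilde U_k$ playing $B$. An *excursion* is a maximal interval during which $Y\ne\varnothing$. By (R2), it starts with a forced $B$ mark. The level is constant during it. *Failure* occurs when one excursion has accumulated $m$ forced $B$ marks in $\widetilde U_k$, counting the first.

*Step 1: Excursions are short.* Let $Y^*$ be the set of agents of $\widetilde U_k$ who have played $B$ during the current excursion. Each of them either received a forced $B$ mark or, by monotonicity of best responses, does not strictly prefer $A$ at $\widetilde U_k\setminus Y^*$. The set $Y^*$ grows by one agent at a time. If it reached size $2m=6t$ before failure, Lemma III.3 would give $2m\le(m-1)+m$. Therefore, $|Y|<2m$ before failure.

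By the same lemma, at most $|Y|/2$ agents of $\widetilde U_k$ have best response $B$. Apart from forced $B$ marks, the drift of $|Y|$ during an excursion is thus at most
$$(1-2\varepsilon)\bigl(|Y|/2-|Y|\bigr)\le-1/4.$$
By optional stopping, the expected time until the excursion ends or the next such mark occurs is at most $8m$. The mark comes first with probability at most $8m\lambda$.

Consequently, an excursion leads to failure with probability at most $(8m\lambda)^{m-1}$. From any moment within it, the expected remaining time until it ends or fails is at most $8m^2$. At most $\lambda T$ excursions start in $[0,T]$ in expectation. Hence,
$$\Pr(\text{failure by }T)\le\lambda T(8m\lambda)^{m-1}\le C\varepsilon^{t/2-1}\le C\sqrt\varepsilon.\tag{III.3}$$
The expected time in $[0,T]$ spent in excursions before failure is at most $8m^2\lambda T\le C\sqrt\varepsilon\,T$.

*Step 2: The level rises.* Suppose the level is $k<L$ and $Y=\varnothing$. Consider the following events during the next unit of time.

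- No forced $B$ mark occurs in $\widetilde U_k$.
- Each agent of $\widetilde H_{k+1}$ revises exactly once, in the first half of the interval, with a forced $A$ mark.
- Each agent of $\widetilde X_{k+1}$ revises exactly once, in the second half, with a best-response mark. The blocks revise in the order of the cell.

These events involve disjoint sets of agents, and their joint probability is at least $\varepsilon^t/C$. When they occur, (R2) keeps $\widetilde U_k$ at $A$ and (R1) converts $\widetilde X_{k+1}$.

After an unsuccessful attempt, wait for any current excursion to end and try again. By Step 1, the expected time spent at each level below $L$ before failure is at most $C\varepsilon^{-t}$. Since $L\le\varepsilon^{-1/2}$, the expected time to reach level $L$ or fail is at most $C\varepsilon^{-t-1/2}=C\sqrt\varepsilon\,T$.

At level $L$ and outside excursions, all of $\widetilde W$ plays $A$. Adding the three bounds proves the first assertion. For the second, start the process from $\pi^\varepsilon$ and sum over a finite collection of ratchets covering $V$. ∎

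## IV. Stochastic Stability under Arbitrary Heterogeneity

We now build ratchets that attain the obstruction of Proposition III.1.

### A. Constructing ratchets

We first prescribe the total weights between layers of agents. A pair $(x,y)$ records the weight $x$ offered to the next layer and the weight $y$ offered to hubs. We start with an *initial layer* of volume $2$, for which $(x,y)=(1,1)$, and use two operations.

- **Add$(\alpha)$**, for rational $\alpha\in(0,1/2)$, creates a layer of volume $v=x/(1-2\alpha)$. It absorbs the weight $x$, offers $\alpha v$ to the next layer, and offers $\alpha v$ to hubs. Thus, $(x,y)$ becomes $(\alpha v,\,y+\alpha v)$.
- **Close** creates a *closing layer* of volume $x$, which absorbs the weight $x$ and has no other links. The hubs will form the next layer, so $(x,y)$ becomes $(y,0)$.

A *program* is a finite sequence of operations that ends with Close and has no two consecutive Close operations. A final *output layer* absorbs the remaining weight $x$.

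Add changes $x+y$ by $(4\alpha-1)v$, and Close lowers it by the volume of the closing layer. Therefore,
$$2+\sum_{\text{added layers}}(4\alpha-1)v=\operatorname{vol}(\text{closing and output layers}).\tag{IV.1}$$

To realize a program as a network, fix an integer $n$. The Close operations divide the layers into *stages* $1,\dots,g$, each ending with its closing layer. Stage $\ell$ consists of $n^{g-\ell+1}$ identical cells. Each cell contains $n$ agents from each layer of its stage, ordered by layer. Consecutive layers within a cell are completely joined. The output layer is one further cell, with $n$ agents and no hub.

Each agent in the first layer of stage $\ell+1$ is the hub of exactly one cell of stage $\ell$. For $\ell=g$, the output agents play this role. A hub is joined to all agents of her cell outside its closing layer. Each prescribed total weight is divided equally among the corresponding edges.

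Define the *support* of an agent to be $1/2$ in the initial layer, $1-\alpha$ in a layer created by Add$(\alpha)$, and $1$ in a closing or output layer.

**Lemma IV.1 (Realization).** Suppose every agent's support exceeds her threshold by at least $\gamma$, and $n\ge12/\gamma$. Then the cells, ordered by stage with the output cell last, form a $\gamma$-ratchet.

*Proof.* An agent in an added layer places a fraction $1-2\alpha$ of her weight on earlier agents. These form either the preceding layer of her cell or part of the cell whose hub she is. She places a fraction $\alpha$ on the following layer of her cell and a fraction $\alpha$ on her hub.

The first and third fractions give (R1), and the first and second give (R2). For an initial agent, the three fractions are $0,1/2,1/2$. Closing and output agents place all their weight on earlier agents.

Finally, the neighbors of $i\in X_k$ in $U_k$ come in groups of $n$ with equal weights. This gives (R3). ∎

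An *$\alpha$-run with tolerance $\zeta\in(0,1]$* applies Add$(\alpha)$ repeatedly. After each Add, it applies Close if $x<\zeta2^{-k}$, where this would be the $k$th Close of the run. Its closing layers have total volume less than $\zeta$.

**Lemma IV.2 (Growth and exhaustion).**

1. If $\alpha>1/4$, the added volume of an $\alpha$-run started at $(1,1)$ tends to infinity.
2. If $\alpha<1/4$, an $\alpha$-run started at any pair with $x>0$ eventually performs a Close after which $x<\zeta$.

*Proof.* Every added layer has volume at least the current value of $x$.

In the first case, $x+y\ge2-\zeta\ge1$ throughout. If there are infinitely many Close operations, each is followed by a layer of volume at least one. Otherwise, $x$ is eventually bounded away from zero. In either event, the added volume diverges.

In the second case, each Add multiplies $x$ by $\alpha/(1-2\alpha)<1/2$, so there are infinitely many Close operations. The added volume is at most the starting value of $(x+y)/(1-4\alpha)$. Hence, the values of $x$ following the Close operations tend to zero. ∎

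### B. The exact criterion

**Theorem IV.3 (Compositions that admit efficient selection).** Fix thresholds $\tau_1,\dots,\tau_J\in(0,1)$.

1. If $C_A$ is the unique SSE on a network with interaction shares $p$, then some agent has threshold below $1/2$, and
$$\Lambda(p)=\sum_jp_j(2\tau_j-1)_+\le\frac12.\tag{IV.2}$$
More generally, on every network and for every $\varepsilon$, the agents who play $B$ with stationary probability at least $1/2$ have interaction share at least $2\Lambda(p)-1$.

2. Conversely, suppose $\min_j\tau_j<1/2$ and the probability vector $p$ satisfies (IV.2). For every $\delta>0$, there are $D<\infty$ and arbitrarily large connected simple graphs with types assigned to their agents such that all degrees lie in $[1/\delta,D]$, each interaction share is within $\delta$ of $p_j$, and $C_A$ is the unique SSE.

*Proof.* *Necessity.* Take $R$ from Proposition III.1. If every threshold is at least $1/2$, then $R$ is empty, because its first agent would have $0=\operatorname{back}(i)>(2\tau_i-1)\deg(i)$. In that case, $C_A$ is not the unique SSE.

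In general, $\operatorname{back}(i)\ge(2\tau_i-1)_+\deg(i)$ for $i\in R$, so
$$\sum_{i\in R}\Bigl[(2\tau_i-1)_+-\frac12\Bigr]\deg(i)\le0.$$
The same sum over $V$ equals $(\Lambda(p)-1/2)\operatorname{vol}(V)$, and every bracket is less than $1/2$. Thus, $\operatorname{vol}(V\setminus R)\ge(2\Lambda(p)-1)\operatorname{vol}(V)$. Unique selection of $C_A$ requires $R=V$, which proves part 1.

*Sufficiency.* Put $\kappa_j=\min\{1,3-4\tau_j\}$. Condition (IV.2) is equivalent to $\sum_jp_j\kappa_j\ge0$. This defines a polytope inside the simplex, with two kinds of vertices:

- the pure compositions of types with $\kappa_j\ge0$;
- mixtures of two types with $\kappa_j>0>\kappa_l$ and $p_j\kappa_j+p_l\kappa_l=0$.

We approximate each vertex by a program in which every support strictly exceeds the corresponding threshold. The initial layer receives a type with threshold below $1/2$. Closing and output layers receive arbitrary types. An *exhausting run* is a run with $\alpha<1/4$, stopped as in Lemma IV.2(2).

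For a pure composition with $\kappa_j\ge0$, we have $\tau_j\le3/4$. Use one exhausting run of type $j$, with $\zeta=1/2$. By (IV.1), its added volume is at least $1/(1-4\alpha)$. This diverges as $\alpha\uparrow1/4$, while all other layers have total volume at most $3$.

For a mixture with $\tau_j<1/2$, we have $\kappa_j=1$. Give the initial layer type $j$, and use an exhausting run of type $l$ with $\alpha_l<1-\tau_l<1/4$. If its added volume is $V_l$, then (IV.1) gives
$$0\le2+(4\alpha_l-1)V_l\le2\zeta.$$
Letting $\zeta\to0$ and $\alpha_l\uparrow1-\tau_l$ gives the required shares.

For a mixture with $\tau_j\ge1/2$, choose $\alpha_j\in(1/4,1-\tau_j)$. By Lemma IV.2(1), an $\alpha_j$-run of type $j$ reaches an arbitrarily large added volume $V_j$. Follow it by an exhausting run of type $l$ with $\alpha_l<1-\tau_l$ and added volume $V_l$. The other layers have total volume at most $5$, and (IV.1) gives
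$$\bigl|(4\alpha_j-1)V_j+(4\alpha_l-1)V_l\bigr|\le2.$$
Let $V_j\to\infty$, and then let $\alpha_j\uparrow1-\tau_j$ and $\alpha_l\uparrow1-\tau_l$. The shares again converge to the vertex.

Now write $p$ as a convex combination of vertices, and choose a sufficiently accurate program for each. Let $2\gamma$ be the smallest difference between support and threshold in these programs. Realize them with $n\ge12/\gamma$. Their disjoint union, with suitable rational rescalings, has shares within $\delta/2$ of $p$.

Take arbitrarily many copies of this union. Multiply all weights by one large integer, and join the connected components in a path by edges of weight one. Each agent gains at most two edges. For a large enough multiplier, independent of the number of copies, (R1)–(R3) hold with margin $\gamma$ and the shares change by less than $\delta/2$.

Finally, lift this network with a prime $q\ge\max\{1/\delta,8\Delta/\gamma^2\}$ and apply Proposition III.4. ∎

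The criterion treats all thresholds below $1/2$ alike. Once an agent prefers $A$ against an evenly divided neighborhood, making her more risk-seeking does not enlarge the closure of the feasible set.

### C. Example: Inefficiency that no network removes

In the game of Section II-D, the polarized example of [1] has a share $0.3$ with $\beta=2$ and a share $0.7$ with $\beta=-0.5$. The thresholds are approximately $0.020$ and $0.878$, so $\Lambda(p)\approx0.529$. No network with these interaction shares makes $C_A$ the unique SSE.

Some network does so once the risk-seeking share exceeds approximately $0.339$. Uniform matching requires approximately $0.756$.

## V. Interventions on Risk Attitudes for Efficient Selection

Suppose all agents initially have threshold $\tau_L>1/2$. A planner chooses the network and a set $S$ of agents, whose risk parameter she raises so that their threshold becomes $\tau_H<\tau_L$. By Theorem IV.3, she cannot make $C_A$ the unique SSE unless $\tau_H<1/2$. We assume this from now on.

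### A. The optimal intervention share

**Corollary V.1 (Minimum share over all networks).** Let $\tau_H<1/2<\tau_L$. The infimum of $\operatorname{vol}(S)/\operatorname{vol}(V)$, over all networks and interventions that make $C_A$ the unique SSE, is
$$p^\star=\frac{(4\tau_L-3)_+}{4\tau_L-2}.$$
The infimum is the same over connected simple graphs with any prescribed lower bound on the degrees.

*Proof.* Condition (IV.2) reads $(1-p)(2\tau_L-1)\le1/2$. ∎

In particular, $p^\star<1/2$ however risk-averse the original population is. The share required under uniform matching tends to one as $\tau_L\to1$.

The mistakes of BRM are essential here. Suppose $S$ is frozen at $A$ and has interaction share $p$. If best responses alone convert everyone else, each converted agent has a fraction above $\tau_L$ of her weight on earlier agents. Counting edges gives $(1-p)\tau_L\le1/2$, which is a finite form of Morris's bound [8].

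Log-linear learning by risk-neutral agents, with payoffs summed over neighbors, selects the maximizers of a potential [9]. Up to scale, this potential is $1-\tau_L$ times the weight of the $AA$ edges plus $\tau_L$ times that of the $BB$ edges. Comparing $C_A$ with the state $S$ gives the same inequality. Both dynamics therefore require $p\ge(2\tau_L-1)/(2\tau_L)$, which is strictly greater than $p^\star$.

### B. A bounded intervention in an arbitrarily large population

For $\tau_L<3/4$, the conclusion $p^\star=0$ can be strengthened to a bound on the number of modified agents.

**Theorem V.2 (Bounded and fast intervention).** Let $\tau_H<1/2<\tau_L<3/4$, and fix $D_0$. There are constants $s,D,C,K$ and arbitrarily large connected simple graphs, with degrees in $[D_0,D]$ and a set $S$ of $s$ agents, for which the following holds. If $\varepsilon\le(C\log N)^{-2}$ and $T\ge\varepsilon^{-K}$, then from every initial state:

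1. without intervention, each agent plays $B$ for an expected fraction at least $1-C\sqrt\varepsilon$ of $[0,T]$;
2. after $S$ is modified, each agent plays $A$ for an expected fraction at least $1-C\sqrt\varepsilon$ of $[0,T]$.

The unique SSE is $C_B$ before the intervention and $C_A$ after it.

*Proof.* Choose a rational $\alpha\in(1/4,1/3]$ with $\alpha<1-\tau_L$, and put $\rho=\alpha/(1-2\alpha)>1/2$. A stage consisting of $r$ operations Add$(\alpha)$ and one Close maps $(x,0)$ to
$$\bigl((\rho+\rho^2+\dots+\rho^r)x,\;0\bigr).$$
Fix $r$ so that this factor exceeds one. Begin with a Close, and repeat the stage until $x\ge12$. Put
$$\gamma=\min\{1-\alpha-\tau_L,\ 1/2-\tau_H,\ \tau_L-1/2\},$$
and realize this program with $n\ge12/\gamma$. We call the resulting network a *module*.

Place modules at the vertices of a complete binary tree of positive depth. Join the output layer of each parent completely to the initial layer of each child, with total weight $1/\rho<2$ per child, divided equally. The resulting network is connected. After one common rescaling, it has integer weights and degrees bounded independently of the depth.

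Outside the root module, an initial agent now has the fractions $1-2\alpha,\alpha,\alpha$ of an added layer. Her new neighbors form a group of $n$ agents with equal weights. An output agent retains a fraction at least $12/16>1-\alpha$ of her weight on earlier agents.

Modify only the initial layer of the root module. By the proof of Lemma IV.1, the cells along any path of modules starting at the root form a $\gamma$-ratchet. Each agent thus belongs to such a ratchet with $O(\log N)$ agents and bounded cells. Lift the network with a prime $q\ge\max\{D_0,8\Delta/\gamma^2\}$. Proposition III.4 gives assertion 2 and the unique selection of $C_A$, with $K=q^2+1$.

Without intervention, every agent strictly prefers $B$ when its fraction among her neighbors exceeds $1-\tau_L\le1/2-\gamma$. All the fractions used in (R1) and (R2) are at least $1/2$. The same cells therefore form $\gamma$-ratchets with $A$ and $B$ exchanged. Proposition III.4 uses only strict preferences, so it gives assertion 1 and the unique selection of $C_B$. ∎

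With $\varepsilon=(C\log N)^{-2}$, the intervention takes effect within $(C\log N)^{2K}$ revisions per agent. Since the minimum degree can be arbitrarily large, the effect is not caused by rounding thresholds in small neighborhoods.

### C. The exact number of modified agents

Let $\nu$ be the least integer $s$ with the following property: for some $D$, there are arbitrarily large connected networks, with integer weights and degrees at most $D$, on which modifying $s$ agents makes $C_A$ the unique SSE. Put $\nu=\infty$ if there is no such integer.

**Theorem V.3 (One, two, or a positive fraction).** If $\tau_H<1/2<\tau_L$, then
$$\nu=\begin{cases}1,&\tau_L<2/3,\\ 2,&2/3\le\tau_L<3/4,\\ \infty,&\tau_L\ge3/4.\end{cases}$$
In the last case, every successful intervention on a network of maximum degree $D$ has $|S|\ge N/(D+1)$.

*Proof.* *Lower bounds.* Theorem IV.3 excludes $S=\varnothing$. If $C_A$ is the unique SSE, Proposition III.1 orders all of $V$, with $S$ first, and
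$$\sum_{i\in V}\bigl(2\operatorname{back}(i)-\deg(i)\bigr)=0.$$
If $\tau_L\ge3/4$, each unmodified agent contributes a positive integer to this sum. Each modified agent contributes at least $-D$. Hence, $N-|S|\le D|S|$.

Suppose $\tau_L\ge2/3$ and $|S|=1$. Every unmodified agent has
$$\operatorname{back}(i)>(2\tau_L-1)\deg(i)\ge(1-\tau_L)\deg(i).$$
From $C_A$, one mistake by the modified agent, followed by best responses in the elimination order, therefore leads to $C_B$. Take a minimum tree rooted at $C_A$. Delete the edge leaving $C_B$, which costs at least one, and add the edge $C_A\to C_B$. This gives a tree rooted at $C_B$ of no greater cost, contradicting uniqueness.

*Upper bounds.* If $\tau_L<2/3$, set $s=1$ and $\alpha=1/3$. If $2/3\le\tau_L<3/4$, set $s=2$ and choose a rational $\alpha\in(1/4,1-\tau_L)$. In both cases,
$$(1-2\alpha)/s<1-\tau_L.\tag{V.1}$$
Take the tree of modules from the proof of Theorem V.2, before lifting, and leave all its agents unmodified. Add $s$ modified agents. Join each of them uniformly to the initial layer of the root module, with total weight $1/(s\rho)$. Give each a private unmodified *follower*, joined only to her, also with weight $1/(s\rho)$. Degrees remain bounded after rescaling.

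List the $s$ pairs as the first cells, followed by the cells of the modules, with parents before children. A pair can be converted to $A$ with at most one mistake. It then sustains itself, since $\tau_H<1/2$. Every other cell satisfies (R1) and (R2), and it satisfies (R3) except for its links to modified agents.

From any absorbing state other than $C_A$, at most one mistake thus converts the first cell that is not entirely at $A$. Further best responses preserve this cell and all earlier ones. They lead to an absorbing state with a longer initial sequence of converted cells. These transitions form a tree rooted at $C_A$ in which every edge costs one.

It remains to show that reaching another absorbing state from $C_A$ requires two mistakes. After one mistake by a module agent, everyone still prefers $A$. This follows from (R2) and (R3) for module agents, while the pairs sustain themselves. After one mistake within a pair, (V.1) ensures that $B$ never spreads outside that pair. Its modified agent continues to prefer $A$, because half of her weight is on module agents. Hence, $C_A$ is the only absorbing state that can be reached.

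Every tree with a different root has an edge of cost at least two leaving $C_A$, and its other edges cost at least one. By [4, Theorem 4], $C_A$ is the unique SSE. ∎

### D. Example: Two agents in place of a third of the population

In the game of Section II-D, a risk-neutral population has $\tau_L=2/3$. Under uniform matching, the planner must modify about a third of a large population [1].

The condition $\tau_H<1/2$ is equivalent to $e^{3\beta_H}>e^{\beta_H}+1$, or approximately $\beta_H>0.2812$. At any such intensity, two modified agents suffice on suitable, arbitrarily large weighted networks of bounded degree. Every agent then earns the efficient payoff $4$ in the selected state. One modified agent does not suffice on any network.

## VI. Concluding Remarks

We determined, up to closure, which mixtures of risk attitudes can be arranged on a network so that BRM uniquely selects the payoff-dominant equilibrium. For a planner who designs the network, the criterion gives the optimal intervention share. It also places at $3/4$ the boundary between bounded interventions and those that must grow linearly with the population, on networks of bounded degree.

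The impossibility results hold on every undirected network. The constructions use unequal degrees, and their constants can be large. We have not determined the corresponding boundary for regular graphs. The time bound also requires the mutation probability to decrease with $N$, although only polylogarithmically. We leave open whether a bounded intervention can control an arbitrarily large population at a fixed mutation probability.

## AI Disclosure

This paper, including its proofs, was written by an AI system.
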